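# On the global-local dichotomy: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batenkov, Romano and Elad showed that a signal has sparse patches exactly when it has a locally sparse convolutional representation obeying a linear constraint. They also proved that this constraint expresses agreement of neighboring patches, and computed the dimension of its solution space. We obtain all three statements from one relabeling of coordinates, after which the constraint says that $n$ vectors are equal. We then give short proofs of their two theorems on patch averaging. In particular, the error formulas for piecewise constant signals, originally obtained by computer algebra, are derived by hand.

**Key words:** sparse representations, patch consensus, patch averaging

## 1 Introduction

### 1.1 The need for a simpler local-global argument

Many restoration methods code the overlapping patches of a signal separately and then average the results [4]. Since the estimates may conflict on the overlaps, later methods apply the prior to the patches of the final signal [11] or try to reduce the disagreement [10]. Convolutional sparse coding starts instead from a global model [7].

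Batenkov, Romano and Elad [2] determined the global model implied by exact sparsity of every patch. Their main result describes it by a constrained underdetermined linear system. In full, it comprises Theorem 1, Lemmas 1 and 2, and Corollary 1 of [2]. The first of these already has a short proof. The work lies in the two lemmas, which count the solutions of the constraint and identify it with agreement of consecutive patches. Their proofs use a kernel computation, six families of shift and truncation matrices, seven groups of identities, and an induction.

The closest later treatment that we know is that of Ramírez [9]. He views patch agreement as a consensus problem, notes that stitching averages the antidiagonals of the patch matrix, and projects onto the consensus space by stitching and re-extracting. Earlier, Ram, Elad and Cohen [8] read the rows of the patch matrix as shifted copies of the image, for use in denoising. We apply this last point of view to the constraints of [2].

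### 1.2 Content and organization of the paper

Section 2 proves the main result in full, with no auxiliary lemma. Section 3 proves the convergence of iterated patch averaging [2, Theorem 8]. Section 4 and the Appendix treat the local-global gap for piecewise constant signals [2, Section 4.1], and correct two slips in its statement. Together these arguments replace the four appendices of [2], using only elementary linear algebra. Section 5 compares them with earlier work.

We do not revisit the results of [2] on support graphs and recovery guarantees.

## 2 Local-global sparsity

We recall the model and its two constraints, and then prove the characterization.

### 2.1 Preliminaries

Signals $x\in\mathbb R^N$ are periodic, and both samples and patches are indexed by $\mathbb Z_N$. Fix a patch length $n\le N$. The $i$-th patch $R_ix\in\mathbb R^n$ is given by
$$(R_ix)(j)=x(i+j),\qquad 0\le j<n.$$
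The matrices $S_B$ and $S_T$ delete the first and the last entry of a patch, respectively.

Let $D\in\mathbb R^{n\times m}$ be any dictionary. For $\Gamma=(\alpha_i)_{i\in\mathbb Z_N}$ with $\alpha_i\in\mathbb R^m$, put $\|\Gamma\|_{0,\infty}=\max_i\|\alpha_i\|_0$, where $\|\cdot\|_0$ counts nonzero entries.

**Definition 1** ([2]). The globalized local-sparse model of sparsity $s$ is
$$\mathcal M=\{x:\ \text{for some }\Gamma\text{ with }\|\Gamma\|_{0,\infty}\le s,\ \ R_ix=D\alpha_i\text{ for all }i\}.$$
The global dictionary $D_G$ and the constraint matrices $M$ and $M_*$ are defined by
$$D_G\Gamma=\frac1n\sum_iR_i^TD\alpha_i,\qquad (M\Gamma)_i=D\alpha_i-R_iD_G\Gamma,\qquad (M_*\Gamma)_i=S_BD\alpha_i-S_TD\alpha_{i+1}.$$

### 2.2 Globalized local model

**Theorem 1.** *For every $D$ we have $\ker M=\ker M_*$ and*
$$\mathcal M=\{D_G\Gamma:\ M\Gamma=0,\ \|\Gamma\|_{0,\infty}\le s\}=\{D_G\Gamma:\ M_*\Gamma=0,\ \|\Gamma\|_{0,\infty}\le s\}.$$
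*If $D$ has rank $n$, then $\dim\ker M=N(m-n+1)$.*

*Proof.* Given $\Gamma$, form the signal $x_j\in\mathbb R^N$ from the $j$-th entries of all the local estimates:
$$x_j(i+j):=(D\alpha_i)(j),\qquad i\in\mathbb Z_N,\quad 0\le j<n.$$
Let $\bar x$ be the mean of $x_0,\dots,x_{n-1}$. Written entry by entry, Definition 1 becomes
$$D_G\Gamma=\bar x,\qquad (M\Gamma)_i(j)=(x_j-\bar x)(i+j),\qquad (M_*\Gamma)_i(j)=(x_{j+1}-x_j)(i+j+1),\tag{1}$$
with $j\le n-2$ in the last formula. Thus each of $M\Gamma=0$ and $M_*\Gamma=0$ says that $x_0=\dots=x_{n-1}$, and $D_G\Gamma$ is then the common value. The equations $R_ix=D\alpha_i$, $i\in\mathbb Z_N$, say that $x_0=\dots=x_{n-1}=x$. This proves the equality of the kernels and both descriptions of $\mathcal M$.

If $D$ has rank $n$, the signals $x_j$ can be prescribed freely, and hence so can their $n-1$ consecutive differences. By (1), $M_*$ has rank $(n-1)N$, and its kernel has dimension $mN-(n-1)N$. ∎

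*Remark 1.* When $M\Gamma=0$, the same relabeling gives, for every $y\in\mathbb R^N$,
$$\sum_i\|R_iy-D\alpha_i\|_2^2=\sum_j\|y-x_j\|_2^2=n\|y-D_G\Gamma\|_2^2.$$
This is the identity behind the restricted isometry bound and the local form of the pursuit in [2].

## 3 Oracle projection and local patch averaging

Suppose now that the supports $\mathcal S=(s_i)$ are known. Let $P_i$ be the orthogonal projector onto the span of the atoms indexed by $s_i$, and put
$$A_{\mathcal S}v=\big((I-P_i)R_iv\big)_i,\qquad M_A=\frac1n\sum_iR_i^TP_iR_i.$$
Given data $y$, the global oracle estimate $x_G$ is the orthogonal projection of $y$ onto $\ker A_{\mathcal S}$. The local patch averaging (LPA) estimate is $M_Ay$.

**Theorem 2.** *For every $y$, we have $M_A^ky\to x_G$ as $k\to\infty$.*

*Proof.* Each sample lies in $n$ patches, so $\sum_iR_i^TR_i=nI$ and $I-M_A=\frac1nA_{\mathcal S}^TA_{\mathcal S}$. Both $M_A$ and $I-M_A$ are therefore symmetric positive semidefinite. Hence the eigenvalues of $M_A$ lie in $[0,1]$, and its powers tend to the orthogonal projector onto $\ker(I-M_A)=\ker A_{\mathcal S}$. ∎

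Let $y=x+z$, with $x\in\ker A_{\mathcal S}$ and $z\sim\mathcal N(0,\sigma^2I)$. Since $M_Ax=x$, one pass of LPA has error
$$\operatorname{MSE}(M_Ay)=\mathbb E\|M_Az\|_2^2=\sigma^2\operatorname{tr}M_A^2.\tag{2}$$
The oracle has error $\sigma^2\dim\ker A_{\mathcal S}$. The difference is the *local-global gap*.

## 4 Example: piecewise constant signals

Let $D$ be the Heaviside dictionary, whose $k$-th atom is the indicator of the first $k$ entries of a patch, $1\le k\le n$. Let the periodic signal $x$ consist of $q\ge2$ maximal constant segments, with nonzero values and lengths $\ell_1,\dots,\ell_q$. We use the true supports of its patches and the noise model above.

**Theorem 3.** *There is a function $R(n,\ell)$ such that*
$$\operatorname{MSE}(M_Ay)=\sigma^2\sum_{r=1}^qR(n,\ell_r),$$
*with the following properties.*

1. *We have $R(n,\ell)\ge1+(\ell-1)/n^2$. In particular, $R(n,\ell)>1$ for $\ell\ge2$.*
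2. *If $\ell\le n$ and $H_\ell^{(2)}=\sum_{k=1}^\ell k^{-2}$, then*
$$R(n,\ell)=1+\frac{\ell\,(2\ell H^{(2)}_\ell-3\ell+2)-1}{n^2}.$$
3. *If $\ell\ge2n-2$, and in particular if $n\le\ell/2$, then*
$$R(n,\ell)=\frac{11}{18}+\frac{2\ell}{3n}-\frac5{18n^2}+\frac{\ell-1}{3n^3}.$$

The proof is in the Appendix. Letting $n\to\infty$ in the two formulas gives the constants found in [2].

**Corollary 1.** *We have $R(n,n)\to\pi^2/3-2$ and $R(n,2n)\to35/18$.*

*Remark 2.* The statement in the February 2017 version of [2] needs two corrections. First, it asserts $R>1$ for all lengths, whereas $R(n,1)=1$. Second, it prints the last two terms of item 3 as $(6\ell-11)/(18n^2)$. That would give $R(2,4)=17/8$, while the true value is $2$. Item 3 agrees with the formula at the end of Appendix D of [2].

*Remark 3.* Our assumptions on $x$ are those used in that appendix, which treats a nonzero segment bounded by jumps. Neither can be dropped. For $n=2$, the signals $(1,1,1,1)$ and $(0,0,1,1)$ both have error $3\sigma^2/2$, while the formulas would give $2\sigma^2$ and $5\sigma^2/2$.

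## 5 Discussion

### 5.1 Relation to other proofs

Both [2] and [9] treat the unknowns as $N$ patches on different index sets. In that form, passing from consecutive overlaps to full consensus is a separate step, carried out in Appendix B of [2]. The $n$ signals in the proof of Theorem 1 share one index set, so this step disappears. No projection formula is needed either, and the rank is read from the same display (1).

Theorem 2 is the classical argument for averaged projections, a method going back to Cimmino [3]. A related denoising iteration appears in [5]. The proof in [2] also relates $M_A$ to $A_{\mathcal S}^TA_{\mathcal S}$. Our only change is to use positivity in place of its separate norm estimate over groups of disjoint patches.

For Theorem 3, the proof in [2] writes the entries of $M_A$ with harmonic numbers and simplifies the sum of their squares in Maple. We never compute these entries. The eigenvalues $\ell/(k(k+1))$ that we use for short segments are known in statistics. They are the weights in Hirotsu's decomposition of the cumulative chi-squared statistic [6], a discrete analogue of the Anderson–Darling spectrum [1]. Our contribution here is their appearance in patch averaging, and we derive them directly.

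### 5.2 Further extensions

An approximate model, in which $M\Gamma$ is only small, is proposed in [2, Section 6.2]. Formula (1) remains useful there, since for every $\Gamma$ it gives
$$\|M\Gamma\|_2^2=\sum_j\|x_j-\bar x\|_2^2,\qquad \|M_*\Gamma\|_2^2=\sum_j\|x_{j+1}-x_j\|_2^2.$$
For $n\ge2$, the Laplacian of a path on $n$ vertices has nonzero eigenvalues $4\sin^2\frac{\pi k}{2n}$, $1\le k<n$. Hence the two measures of disagreement are comparable, independently of $D$ and $N$:
$$2\sin\frac{\pi}{2n}\,\|M\Gamma\|_2\le\|M_*\Gamma\|_2\le2\cos\frac{\pi}{2n}\,\|M\Gamma\|_2.$$

## Appendix: Proof of Theorem 3

The Heaviside coefficients of a patch are its successive differences and its last value, which is nonzero. The atoms in its support therefore span the vectors that are constant on each of its constant pieces. Thus $P_i$ averages over each piece, and $M_A$ has one diagonal block per segment.

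Identify a segment with $\{1,\dots,\ell\}$ in the periodic extension of $x$. The pieces belonging to it are the *windows*
$$W_i=\{i,\dots,i+n-1\}\cap\{1,\dots,\ell\},\qquad 2-n\le i\le\ell.$$
(A patch that wraps around and meets the segment twice supplies two windows.) The block of $nM_A$ is
$$T=\sum_i\frac{\mathbf 1_{W_i}\mathbf 1_{W_i}^T}{|W_i|}.\tag{3}$$
By (2), the error formula holds with $R(n,\ell)=n^{-2}\operatorname{tr}T^2$.

**Item 1.** Each point lies in $n$ windows, so $T\mathbf 1=n\mathbf 1$. Each term of (3) has trace one, so $\operatorname{tr}T=n+\ell-1$. The other $\ell-1$ eigenvalues thus sum to $\ell-1$. Since $\lambda^2\ge2\lambda-1$, their squares sum to at least $\ell-1$.

**Item 2.** Let $\ell\le n$. We show that $T$ is triangular in a basis of polynomials.

The value $(Tf)(t)$ is the sum of the means of $f$ over $W_{t-n+1},\dots,W_t$. For $1\le t<\ell$, moving from $t$ to $t+1$ removes the window $\{1,\dots,t\}$ and adds $\{t+1,\dots,\ell\}$. Take
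$$f_k(t)=t^{k+1}-(t-1)^{k+1},\qquad 0\le k<\ell.$$
Since $f_k$ has degree $k$, these functions form a basis of $\mathbb R^\ell$, and $Tf_0=nf_0$. Their sums telescope, so for $k\ge1$
$$(Tf_k)(t+1)-(Tf_k)(t)=\frac{\ell^{k+1}-t^{k+1}}{\ell-t}-t^k=\ell t^{k-1}+\dots+\ell^k.$$
The polynomial $f_k(t+1)-f_k(t)$ has leading term $k(k+1)t^{k-1}$. Consequently $Tf_k-\frac{\ell}{k(k+1)}f_k$ agrees on the segment with a polynomial of degree less than $k$. The eigenvalues of $T$ are therefore $n$ and $\ell/(k(k+1))$ for $1\le k<\ell$. Hence
$$\operatorname{tr}T^2-n^2=\ell^2\sum_{k=1}^{\ell-1}\Big(\frac1{k^2}+\frac1{(k+1)^2}-\frac2{k(k+1)}\Big)=\ell^2\Big(2H^{(2)}_\ell-3+\frac2\ell-\frac1{\ell^2}\Big),$$
which is item 2.

**Item 3.** Let $\ell\ge2n-2$. From (3),
$$\operatorname{tr}T^2=\sum_{i,j}\frac{|W_i\cap W_j|^2}{|W_i|\,|W_j|}.$$
There are $\ell-n+1$ *full* windows, of length $n$. At each end there is one *short* window of each length $k=1,\dots,n-1$. Write $Q_k=1^2+\dots+k^2$. The ordered pairs of windows are of three kinds, and all sums over $k$ below run from $1$ to $n-1$.

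- *Both short.* Windows at opposite ends are disjoint. At one end, the pairs whose larger length is $k$ contribute $1+2\sum_{j=1}^{k-1}j/k=k$. The total is $2\sum_kk$.
- *One short and one full.* A short window of length $k$ meets exactly $k$ full windows, in $1,\dots,k$ points. Counting both ends and both orders gives $4\sum_kQ_k/(kn)$.
- *Both full.* The squared overlaps of one full window with all windows sum to $Q_n+Q_{n-1}=n(2n^2+1)/3$. Sum this over the full windows, subtract the part $2\sum_kQ_k$ due to short windows, and divide by $n^2$.

The usual power sums give
$$\sum_kQ_k=\frac{n^2(n^2-1)}{12},\qquad \sum_k\frac{Q_k}k=\sum_k\frac{2k^2+3k+1}6=\frac{4n^3+3n^2-n-6}{36}.$$
Adding the three contributions, we obtain
$$\begin{aligned}\operatorname{tr}T^2&=n(n-1)+\frac{4n^3+3n^2-n-6}{9n}+\frac{(\ell-n+1)(2n^2+1)}{3n}-\frac{n^2-1}6\\&=\frac{11n^2}{18}+\frac{2n\ell}3-\frac5{18}+\frac{\ell-1}{3n}.\end{aligned}$$
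Division by $n^2$ gives item 3. ∎
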